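\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{numex}{Numerical Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sI}{\mathsf{i}}
\newcommand{\mmse}{\mathsf{mmse}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exact Performance Limits of Segmented Compressive Sampling: Branches versus Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the largest amount of information that segmented compressive sampling (CS) can collect about a high-dimensional signal with $q$ branches and $m$ samples. The maximum is taken over the ways of combining sub-samples. It is given by a scalar formula, and it is attained exactly when the nonzero spectrum of the sample correlation matrix is asymptotically flat. We construct such designs for every positive limiting ratio $q^2/m$ and find the sampling rate that is necessary and sufficient for them to reach a given mean-square error. For the matrices of Fang, Vorobyov and Jiang, this rate is strictly above their lower bound, by a factor that is unbounded at small distortion. Finally, $(1+o(1))\sqrt m$ branches are necessary and sufficient to collect as much information as standard CS with $m$ branches. With fewer branches, the correlation penalty does not vanish for any design.
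\end{abstract}

\section{Introduction}
In compressive sampling (CS), a signal $x\in\mathbb R^n$ is estimated from $m$ noisy samples
\begin{equation}
y=\Phi x+z, \label{eq:model}
\end{equation}
with a known matrix $\Phi$ and a noise vector $z$. An analog-to-information converter realizes each row of $\Phi$ by one branch of mixer and integrator (BMI) \cite{CW}. The segmented CS of Taheri and Vorobyov \cite{TV} cuts the integration period into sub-periods and adds up sub-samples from different BMIs. In this way $q$ BMIs deliver $m>q$ correlated samples. We call the rule that assigns sub-samples to samples the \emph{wiring}.

Restricted isometry and reconstruction guarantees for particular wirings were proved in \cite{TV}. Fang, Vorobyov and Jiang \cite{FVJ} evaluated a Gaussian capacity bound for two families of wirings. They deduced that distortion $D$ at signal-to-noise ratio (SNR) $\gamma$ requires
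\begin{equation}
\frac mn\ \ge\ \frac{2R(D)}{\log(1+\gamma)}+o(1), \label{eq:old}
\end{equation}
where $R$ is the rate-distortion function. The main term is the bound of \cite{SBB}, and the $o(1)$ term is an explicit penalty for correlation. Since \eqref{eq:old} is only a necessary condition, it does not tell what segmented CS achieves, which wiring is best, or how many BMIs are needed.

Exact limits are known for other matrices. For independent and identically distributed (i.i.d.) entries, the mutual information and minimum mean-square error (MMSE) predicted by the replica method \cite{Tanaka,GV} were established in \cite{RP,BMDK,BKMMZ}. The mutual information for certain Gaussian matrices whose columns share one covariance was found in \cite{BMMK}. For several different covariances there are rigorous results with Gaussian signals \cite{CDS} and replica predictions with general signals \cite{GVR}.

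The closest rigorous work we know is that of Tieplova, Lahiry and Barbier \cite{TLB}. They treat general bounded signals and independent Gaussian columns with autoregressive covariances of bounded norm. They prove an information formula and conjecture the signal MMSE, which \cite{LT} confirms for Gaussian signals. These results do not cover segmented CS. In the regime $q\asymp\sqrt n$, the columns of $\sqrt n\,\Phi$ have up to $q$ different covariances, each of rank $O(\sqrt n)$ and of norm at least of order $\sqrt n$.

In this paper we replace \eqref{eq:old} by exact limits and optimize the wiring. Theorem~\ref{thm:info} gives the maximal information and identifies all wirings that attain it. Lemma~\ref{lem:design} constructs them, without requiring $q$ to be prime, and also for $m>q^2$, which is beyond the range of \cite{TV,FVJ}. Theorem~\ref{thm:dist} gives their MMSE and their necessary and sufficient sampling rate. Theorem~\ref{thm:compare} measures the gap to \eqref{eq:old}, and Theorem~\ref{thm:penalty} gives the $\sqrt m$ law.

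Our variational formula has the form found in \cite{BMMK,TLB}, and its proof uses the adaptive interpolation of Barbier and Macris \cite{BM}. The additional step is to control $n$ order parameters with one scalar perturbation. For this we combine Marton's coupling \cite{Marton}, the continuity of entropy under couplings as in \cite{PW}, and the low-complexity viewpoint of \cite{Eldan,Austin}. Non-Gaussian waveforms are handled by an expansion in the spirit of \cite{KM}.

Section~\ref{sec:form} sets up the model and constructs the wirings. Section~\ref{sec:main} states the limits, Section~\ref{sec:num} evaluates two examples, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem formulation, assumptions and preliminaries}
\label{sec:form}
\subsection{Preliminaries}
As in \cite{FVJ}, the noise in \eqref{eq:model} is $\mathcal N(0,\Id)$ and is independent of $(x,\Phi)$. We study
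\[
\cI_n=\frac1n I(x;y\mid\Phi),\qquad
\cD_n=\frac1n\E\big\|x-\E[x\mid y,\Phi]\big\|^2 .
\]
Thus $\cD_n$ is the least mean-square distortion of any decoder. Logarithms are natural, and $h$ denotes differential entropy. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, and $\preceq$ is the positive semidefinite order. We use two standard results.
\begin{itemize}
\item[(T1)] \emph{I-MMSE relation} \cite{GSV,PV,RPD}. Let $x$ be bounded and let $A$ be a fixed matrix. Then $I(x;Ax+z)$ is a function of $Q=A^TA$ with continuous gradient $\frac12\E\Cov(x\mid Ax+z)$. This gradient is nonincreasing in $Q$ for the order $\preceq$.
\item[(T2)] \emph{Marton's coupling} \cite{Marton}. If a law on $N$ coordinates has relative entropy $\iota$ with respect to a product law, the two can be coupled so that the expected number of unequal coordinates is at most $\sqrt{N\iota/2}$.
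\end{itemize}

\subsection{Stochastic Signal Assumptions}
\begin{itemize}
\item[(S1)] The entries of $x$ are i.i.d.\ copies of a variable $X$ whose law does not depend on $n$.
\item[(S2)] $X$ is bounded and has variance $\gamma>0$.
\end{itemize}
Compact support is also assumed in \cite{FVJ}. Since the decoder knows $\Phi$, we may take $\E X=0$.

Let $\sI(s)$ and $\mmse(s)$ be the mutual information and MMSE of the scalar channel $\sqrt sX+\mathcal N(0,1)$. Then $\sI'=\mmse/2$, and $\mmse$ decreases continuously and strictly from $\gamma$ to $0$ on $[0,\infty)$ \cite{GSV,GWSV}. Denote its inverse by $\sigma$, and put
\begin{equation}
\Psi(e)=\sup_{s\ge0}\{\sI(s)-se/2\},\qquad 0\le e\le\gamma. \label{eq:Psi}
\end{equation}
For $e>0$ the supremum is attained at $s=\sigma(e)$, and $\Psi'(e)=-\sigma(e)/2$. Also $\Psi(\gamma)=0$ and $\Psi(0)=\Psi(0+)\le\infty$.

\subsection{Samples Assumptions}
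The number of BMIs, written $m_o$ in \cite{FVJ}, is $q\le m$. Let $[q]=\{1,\dots,q\}$.
\begin{itemize}
\item[(M1)] The waveform of BMI $i$ is $(\xi_{ik}/\sqrt n)_{k\le n}$. The $\xi_{ik}$ are i.i.d.\ and independent of $x$, with a fixed law of mean $0$ and variance $1$.
\item[(M2)] The $n$ coordinates form $q$ segments of equal length. Coordinate $k$ lies in segment $j(k)$.
\item[(M3)] A wiring is a list of maps $\pi_1,\dots,\pi_m:[q]\to[q]$, and $\Phi_{ak}=\xi_{\pi_a(j(k)),k}/\sqrt n$. The original samples have $\pi_a\equiv a$ for $a\le q$. The other maps are distinct permutations.
\item[(M4)] $m/n\to\delta\in(0,\infty)$ and $q^2/n\to\kappa\in(0,\infty]$.
\item[(M5)] The loads $\nu_{ij}=\#\{a:\pi_a(j)=i\}$ satisfy $\sum_{i,j}\nu_{ij}^2=o(n^3)$.
\end{itemize}
Since $\sum_{i,j}\nu_{ij}^2\le qm^2$, \emph{assumption (M5) holds for every wiring when $q=o(n)$}, and in particular whenever $\kappa<\infty$. Set
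\[
\beta=\min\{\delta,\kappa\},\qquad \lambda=\delta/\beta .
\]

Let $A$ be the $m\times q^2$ matrix whose column $A_{ij}$ is the indicator vector of $\{a:\pi_a(j)=i\}$. The covariance of column $k$ of $\Phi$ and the correlation matrix of the noiseless samples are
\begin{equation}
S_k=\frac1n\sum_i A_{i\,j(k)}A_{i\,j(k)}^T,\qquad K=\sum_kS_k=\frac1qAA^T. \label{eq:K}
\end{equation}
Hence $\tr S_k=m/n$, $\tr K=m$, and $K$ has rank at most $\min\{m,q^2\}$. If $\mu_a$ are the eigenvalues of $K$, define
\[
\eta_n=\frac1n\min_P\|K-\lambda P\|_1=\frac1n\sum_a\min\{\mu_a,|\mu_a-\lambda|\}.
\]
Here $P$ ranges over orthogonal projections, and the equality follows from Lidskii's inequality. A sequence of wirings is \emph{flat} if $\eta_n\to0$. Flatness gives $\|K\|=o(n)$. It therefore implies (M5), because $\sum\nu_{ij}^2=q\one^TK\one\le nm\|K\|$.

\begin{lemma}\label{lem:old}
Suppose that the rows form $g$ groups of size at most $q$, that rows in one group share no segment, and that rows in different groups share exactly one. Then $\|K-\Id\|_1\le2(g-1)$. In particular, both families (M9a) and (M9b) of \cite{FVJ} are flat, with $\lambda=1$.
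\end{lemma}
\begin{IEEEproof}
$K-\Id$ is a principal submatrix of $(\one_{g\times g}-\Id)\otimes\one_{q\times q}/q$, whose trace norm is $2(g-1)$. The families of \cite{FVJ} have this structure with $g\le\max\{2,\sqrt m\}$ and $m\le q^2$.
\end{IEEEproof}

\begin{lemma}\label{lem:design}
Flat wirings exist for every sequence $(n,q,m)$ satisfying (M2) and (M4).
\end{lemma}
\begin{IEEEproof}
Flatness depends only on the nonzero eigenvalues. So it can be checked on $A^TA/q$, and it is unaffected by padding $A$ with zeros. Moreover,
\[
\|AA^T-\tilde A\tilde A^T\|_1\le\|A-\tilde A\|_F\,(\|A\|_F+\|\tilde A\|_F).
\]
Thus flatness survives adding or deleting $o(n)$ rows and appending $o(q)$ segments and BMIs. We build an array on $q'=q-o(q)$ segments and BMIs, with incidence matrix $\tilde A$, and then adjust it.

\emph{The case $\lambda=1$.} By the prime number theorem there is a prime $q'=p\le q$ with $p/q\to1$. As in \cite{TV,FVJ}, use the maps $j\mapsto aj+b$ on $\mathbb F_p$. List them by slope, starting with $a=0$, and keep the first $\min\{m-q+p,\,p^2\}=m-o(n)$. At most $\sqrt m+1$ slopes occur, so the array is flat by Lemma~\ref{lem:old}.

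\emph{The case $\lambda>1$.} Now $q\asymp\sqrt n$. Take a prime $p\sim\sqrt{\lambda q}$, and put $g=\lfloor q/p\rfloor$ and $q'=gp$. Then $p/g\to\lambda$, and $2\le g\le p$ for large $n$. Index both segments and BMIs by $\{0,\dots,g-1\}\times\mathbb F_p$. Use the maps
\begin{equation}
(j_1,j_2)\mapsto\big(j_1+c\bmod g,\ \ a_1j_1+a_2j_2+b\big),\qquad c\in\mathbb Z_g,\quad a_1,a_2,b\in\mathbb F_p. \label{eq:design}
\end{equation}
These are $g$ shifted copies of a classical affine orthogonal array \cite{HSS}. There are $gp^3=(p/g)q'^2=m+o(n)$ of them, all distinct.

Column $(i,j)$ of $\tilde A$ is used only by maps with $c=i_1-j_1\bmod g$. Call this value the class of the column. Exactly $p^2$ affine functions on $\mathbb F_p^2$ take a prescribed value at one point, and exactly $p$ take prescribed values at two distinct points. Therefore
\[
\tilde A^T\tilde A=p^2\Id+pB_1-pB_2 ,
\]
where $B_1$ indicates equal class, and $B_2$ indicates equal class and equal segment. Both are positive semidefinite with trace $q'^2$. Hence
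\[
\|\tilde A^T\tilde A/q'-(p/g)\Id\|_1\le2pq'=o(n),
\]
and the array is flat. Delete the fraction $1/p$ of maps with $a_2=0$. The remaining maps are permutations.

In both cases, extend permutations to $[q]$ by fixed points and constant maps as constants. Add the $o(n)$ missing original rows. Finally add or delete $o(n)$ permutations to obtain exactly $m$ distinct rows, which is possible since $m=O(q^2)=o(q!)$.
\end{IEEEproof}

\section{Main results}
\label{sec:main}
The limits are expressed through the scalar function
\begin{equation}
\varphi(e)=\Psi(e)+\frac\beta2\log(1+\lambda e),\qquad
\cC(\delta,\kappa)=\min_{0\le e\le\gamma}\varphi(e). \label{eq:C}
\end{equation}
Let $e_-(\delta,\kappa)$ and $e_+(\delta,\kappa)$ be its smallest and largest minimizers. By compactness and lower semicontinuity, minimizers exist, and limits of minimizers are minimizers as the parameters vary.

\begin{lemma}\label{lem:scalar}
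Every minimizer lies in $(0,\gamma)$ and satisfies $\sigma(e)=\delta/(1+\lambda e)$. If $\delta<\delta'$, then $e_+(\delta',\kappa)<e_-(\delta,\kappa)$. Hence, for each $\kappa$, we have $e_-=e_+$ for all but countably many $\delta$.
\end{lemma}
\begin{IEEEproof}
We have $2\varphi'(e)=(1/\delta+e/\beta)^{-1}-\sigma(e)$, which is negative near $0$ and positive at $\gamma$. This proves the first claim. The derivative is strictly increasing in $\delta$. So a minimizer for $\delta'$ can neither exceed nor equal one for $\delta$. The intervals $[e_-,e_+]$ are thus disjoint, and only countably many have positive length.
\end{IEEEproof}

For $e\in[0,\gamma]^n$, put
\begin{equation}
S(e)=\sum_ke_kS_k,\qquad F(e)=\sum_k\Psi(e_k)+\frac12\log\det(\Id+S(e)). \label{eq:F}
\end{equation}
The capacity bounds of \cite[Theorems 1 and 3]{FVJ} are the values of $F$ at the single point $e=\gamma\one$. Our main theorem shows that the true information is the minimum of $F$, and optimizes it over the wiring.

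\begin{theorem}\label{thm:info}
Under (S1)--(S2) and (M1)--(M5), every sequence of wirings satisfies
\begin{align}
\cI_n&=\frac1n\min_{e\in[0,\gamma]^n}F(e)+o(1) \label{eq:exact}\\
&\le\cC(\delta,\kappa)-\frac1{16\beta}\Big(\frac{e_+}{1+\lambda e_+}\Big)^2\eta_n^2+o(1). \label{eq:opt}
\end{align}
Moreover, $\cI_n\to\cC(\delta,\kappa)$ if and only if the sequence is flat. Thus $\cC(\delta,\kappa)$ is the maximal limiting information, and the wirings of Lemma~\ref{lem:design} attain it.
\end{theorem}
\begin{IEEEproof}
Appendices~\ref{app:common} and~\ref{app:info} contain the proof.
\end{IEEEproof}

For any single-letter distortion measure, the rate-distortion converse now gives the necessary condition $R(D)\le\cC(\delta,\kappa)$. This is strictly stronger than \eqref{eq:old}, because Lemma~\ref{lem:scalar} yields
\begin{equation}
\cC(\delta,\kappa)<\varphi(\gamma)\le\frac\delta2\log(1+\gamma). \label{eq:strict}
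\end{equation}
For squared error we obtain a condition that is also sufficient. For $0<D<\gamma$, define
\[
\delta^*(D,\kappa)=\inf\{\delta>0:e_-(\delta,\kappa)\le D\},\qquad\inf\emptyset=\infty .
\]

\begin{theorem}\label{thm:dist}
Under (S1)--(S2) and (M1)--(M4), every flat sequence satisfies
\begin{equation}
e_-(\delta,\kappa)\le\liminf\cD_n\le\limsup\cD_n\le e_+(\delta,\kappa). \label{eq:mmse}
\end{equation}
In particular, $\limsup\cD_n<D$ if $\delta>\delta^*(D,\kappa)$, and $\liminf\cD_n>D$ if $\delta<\delta^*(D,\kappa)$.
\end{theorem}
\begin{IEEEproof}
Appendices~\ref{app:common} and~\ref{app:dist} prove \eqref{eq:mmse}. The rest follows from Lemma~\ref{lem:scalar}.
\end{IEEEproof}

\subsection{Case 1: $\delta\le\kappa$}
Here $\beta=\delta$ and $\lambda=1$, so the limits do not depend on $\kappa$. They equal those of an i.i.d.\ matrix with $m$ rows \cite{RP,BMDK,BKMMZ}, which is the case $S_k=\Id/n$ in the appendices. By Lemma~\ref{lem:old}, all the wirings of \cite{FVJ} belong here. Their exact sampling rate is therefore $\delta^*(D)=\delta^*(D,\infty)$.

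\begin{theorem}\label{thm:compare}
For every signal satisfying (S1)--(S2) and every $0<D<\gamma$,
\begin{equation}
\delta^*(D)=\inf_{0<e\le D}\ \sup_{D<e'\le\gamma}\ \frac{2\,(\Psi(e)-\Psi(e'))}{\log(1+e')-\log(1+e)}\ >\ \frac{2R(D)}{\log(1+\gamma)}, \label{eq:rate}
\end{equation}
where $R$ refers to squared error. Furthermore, $\delta^*(D)\ge(\exp(2R(D))-1)/\gamma$, and $\delta^*(D)/R(D)\to\infty$ as $D\to0$.
\end{theorem}
\begin{IEEEproof}
We have $e_-\le D$ exactly when some $e\in(0,D]$ satisfies $\varphi(e)\le\varphi(e')$ for all $e'>D$. Solving for $\delta$ gives the formula. The equation $\sigma(e)=\delta/(1+e)$ shows that $\sigma(D)\le\delta^*<\infty$.

At $\delta=\delta^*$ there is a minimizer $e\le D$. Put $s=\sigma(e)=\delta^*/(1+e)$. The scalar channel with parameter $s$ achieves distortion $e$, so
\[
R(D)\le\sI(s)<\sI(s)+\frac{\delta^*}2\Big[\log(1+e)-\frac e{1+e}\Big]=\cC(\delta^*,\infty).
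\]
With \eqref{eq:strict}, this gives the strict inequality. Finally, $R(D)\le\sI(s)\le\frac12\log(1+\gamma\delta^*)$, while $\delta^*\ge\sigma(D)\to\infty$ as $D\to0$.
\end{IEEEproof}

\subsection{Case 2: $\delta>\kappa$}
Now the samples outnumber the $q^2$ sub-samples. By \eqref{eq:C}, a best wiring behaves like an i.i.d.\ matrix with $q^2$ rows and noise variance $1/\lambda$. The surplus samples only average the noise, and a penalty remains in the limit.

\begin{theorem}\label{thm:penalty}
If $\delta>\kappa$, then $\cC(\delta,\kappa)<\cC(\delta,\infty)$. Consequently, under the assumptions of Theorem~\ref{thm:info}, $\cI_n$ tends to the i.i.d.\ value $\cC(\delta,\infty)$ if and only if $\|K-\Id\|_1=o(n)$. Such wirings exist if and only if $q\ge(1-o(1))\sqrt m$.
\end{theorem}
\begin{IEEEproof}
Let $e=e_+(\delta,\infty)>0$. Using $e$ as a trial point in \eqref{eq:C} gives
\[
\cC(\delta,\infty)-\cC(\delta,\kappa)\ge\frac\delta2\log(1+e)-\frac\kappa2\log\Big(1+\frac{\delta e}\kappa\Big)>0
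\]
by strict concavity. By Theorem~\ref{thm:info}, the i.i.d.\ value is therefore attained exactly when $\kappa\ge\delta$ and $\|K-P\|_1=o(n)$ for some projections $P$. Taking traces then gives $\|\Id-P\|_1=o(n)$. Conversely, $\|K-\Id\|_1=o(n)$ forces $q^2\ge m-o(n)$ by the rank bound. Existence follows from Lemma~\ref{lem:design}.
\end{IEEEproof}

\section{Numerical Results}
\label{sec:num}
The following numbers are evaluations of closed-form bounds.

\begin{numex}
Let $\gamma=100$ (20~dB) and $\delta=1$. The capacity bound of \cite{FVJ} tends to $\frac12\log101\approx2.31$ nats per signal entry. For every signal law, $\sI(s)\le\frac12\log(1+\gamma s)$ gives $\Psi(e)\le\frac12[\log(\gamma/e)-1+e/\gamma]$. Taking $e=10$, $50$ and $75$ in \eqref{eq:C} yields
\[
\cC(1,\kappa)<1.91\ \ (\kappa\ge1),\qquad \cC(1,1/2)<1.26,\qquad \cC(1,1/4)<0.74 .
\]
\end{numex}

\begin{numex}
Let $X$ be uniform with variance $100$, and let $D=0.1$. The Shannon lower bound and the Gaussian upper bound give $702<\exp(2R(D))\le1000$. The main term of \eqref{eq:old} is then below $1.5$, whereas Theorem~\ref{thm:compare} gives $\delta^*(D)>7$.
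\end{numex}

\section{Conclusion}
\label{sec:concl}
Segmented CS can collect $\cC(\delta,\kappa)$ nats per signal entry and no more, and the optimal wirings are exactly the flat ones. With about $\sqrt m$ BMIs they match standard CS in both information and MMSE. These results are asymptotic and concern the optimal decoder, with independent noise on each sample as in \cite{FVJ}. The optimization over wirings is for information. We do not claim that flat wirings also minimize distortion.

\appendices
\section{Common Start of Proof for Theorems~\ref{thm:info} and~\ref{thm:dist}}
\label{app:common}
We work with a larger class of matrices. Let column $k$ of $\Phi$ be $\phi_k=\sum_i\xi_{ik}c_{ik}$, with deterministic $c_{ik}\in\mathbb R^m$ and an array $\xi$ as in (M1). Put $S_k=\sum_ic_{ik}c_{ik}^T$ and $S=\sum_kS_k$, and define $F$ by \eqref{eq:F}. A wiring corresponds to $c_{ik}=A_{i\,j(k)}/\sqrt n$ and $S=K$.

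Call the sequence of models \emph{regular} if, for some constant $L$,
\begin{equation}
m\le Ln,\qquad\tr S_k\le L,\qquad\sum_k\tr S_k^2=o(n),\qquad\tr(S-L\Id)_+=o(n). \label{eq:reg}
\end{equation}
Flat wirings are regular, since for them $\sum_k\tr S_k^2=\one^TK\one/n\le m\|K\|/n$ and $\tr(K-\lambda\Id)_+\le n\eta_n$.

\begin{lemma}\label{lem:formula}
Every regular sequence satisfies $I(x;y\mid\Phi)=\min F+o(n)$.
\end{lemma}

The next four subsections prove this lemma. Constants $C$ depend only on $L$ and the laws of $X$ and $\xi_{11}$. Let $\Pi$ be the spectral projection of $S$ onto $[0,2L]$. Then
\begin{equation}
\Pi S\Pi\preceq2L\Id,\qquad\tr((\Id-\Pi)S)=o(n). \label{eq:Pi}
\end{equation}

\subsection{An auxiliary channel}
For $\tau\in[0,1]$, $r\in[0,L]^n$ and $\Sigma\succ0$, consider the data $\Y=(\xi,y,\tilde y)$, where
\[
y=\sqrt\tau\,\Phi x+\Sigma^{1/2}z,\qquad\tilde y=\diag(r)^{1/2}x+\tilde z,
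\]
and $\tilde z$ is independent standard Gaussian noise. Let $x'$ be a conditionally independent copy of $x$ given $\Y$. The law of $\Omega=(\Y,x,x')$ is invariant under the exchange of $x$ and $x'$. Put
\[
u=\Sigma^{-1}(y-\sqrt\tau\Phi x),\qquad u'=\Sigma^{-1}(y-\sqrt\tau\Phi x'),\qquad\bar u=\E[u\mid\Y].
\]
Both $u$ and $u'$ have law $\mathcal N(0,\Sigma^{-1})$. Define the deterministic quantities
\begin{gather*}
H=I(x;\Y)+\tfrac12\log\det\Sigma,\qquad d_k=\tfrac12\E(x_k-x_k')^2,\qquad\Gamma=\tau\,\E\Cov(\Phi x\mid\Y),\\
J=\E[\bar u\bar u^T]=\Sigma^{-1}-\Sigma^{-1}\Gamma\Sigma^{-1},\qquad s_k=\tr(S_kJ).
\end{gather*}
By (T1) and dominated convergence, they are continuous in $(\tau,r,\Sigma)$, the function $H$ is continuously differentiable, and
\begin{equation}
2\partial_{r_k}H=d_k,\qquad2\nabla_\Sigma H=J,\qquad2\tau\,\partial_\tau H=\tr(\Sigma^{-1}\Gamma). \label{eq:der}
\end{equation}

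Decreasing $r$ or increasing $\Sigma$ degrades the data, so it increases $\Gamma$. It also decreases $J$. Indeed, realize the degradation by adding independent Gaussian noise. Gaussian regression shows that the new $u$ is the conditional mean of the old $u$ given $x$, $\xi$ and the new noise vectors. So the new $\bar u$ is the conditional mean of the old $\bar u$ given the degraded data.

From now on $\Sigma\succeq\Id$, so that $0\preceq J\preceq\Id$ and $0\le s_k\le L$. Fix $\rho\in(0,1/2]$ and set
\[
\Delta_\rho=\frac1n\tr\big[\Gamma(\tau,r,\Sigma)-\Gamma(\tau,r,\Sigma-\rho\Id)\big]\in[0,\gamma L].
\]
The terms $o(n)$ below may depend on $\rho$. The estimates hold along every sequence of parameters $(\tau,r,\Sigma)$, and hence uniformly in them.

\subsection{A small amount of side information}
\begin{lemma}\label{lem:side}
Let $W$ be a finite-valued random variable with $I(\Omega;W)=o(n)$. Let $M=M_W$, where $0\preceq M_w\preceq\Id$ for each $w$, and let $\hat u=\E[u\mid\Y,x',W]$. Then
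\[
\E[(u-\hat u)^TM(u-\hat u)]\ge\E\tr\big(M(\Sigma^{-1}-J)\big)-n\Delta_\rho-o(n).
\]
\end{lemma}
\begin{IEEEproof}
Let $z^*\sim\mathcal N(0,\Id_m)$ be independent of $(\Omega,W)$. Put $N=2m+n$, $\zeta=(z,\tilde z,z^*)$ and
\[
B_w(\Phi)=\begin{bmatrix}\sqrt\tau\,\Sigma^{-1/2}\Phi\\ \diag(r)^{1/2}\\ \sqrt{\rho\tau}\,M_w^{1/2}\Sigma^{-1}\Phi\end{bmatrix},\qquad v=B_W(\Phi)x+\zeta .
\]
The first two blocks of $v$, together with $\xi$, are equivalent to $\Y$. Denote the last block by $v^*$.

Consider the Gaussian channel with the fixed matrix $B_w(\Phi)$, when signal and noise have their original product law. Let $p_{w,\Phi}$ be its output density and $f_w(\Phi)$ its mutual information. Since $f_w\le\frac\gamma2\|B_w\|_F^2$, we have $\E f_W(\Phi)=O(n)$.

We need a truncation. For $\epsilon>0$, split each $\xi_{ik}$ into a bounded centered part of variance at most $1$ and a centered part of variance at most $\epsilon$. This gives $\Phi=\Phi^{(1)}+\Phi^{(2)}$ with
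\begin{equation}
\E\|\phi_k^{(1)}\|^4\le C_\epsilon,\qquad\E\|\Phi^{(2)}\|_F^2\le\epsilon Ln. \label{eq:trunc}
\end{equation}
For $\Theta=\Pi\Phi^{(1)}$, independence of the columns and \eqref{eq:Pi} give
\begin{equation}
\E\|\Phi-\Theta\|_F^2\le2\epsilon Ln+o(n),\qquad\E\|\Theta^T\Theta\|_F^2\le\|\Pi S\Pi\|_F^2+C_\epsilon n=O_\epsilon(n). \label{eq:trunc2}
\end{equation}

\emph{Step 1: removing the dependence of signal and noise on $W$.} Given $(\xi,W)$, the law of $(x,\zeta)$ has average relative entropy $I(x,\zeta;W\mid\xi)=o(n)$ from its product law. Apply (T2) conditionally. We obtain a copy $(x^\circ,\zeta^\circ)$ that is independent of $(\xi,W)$ and differs from $(x,\zeta)$ in $o(n)$ coordinates on average. All coordinates have bounded fourth moments, so the Cauchy--Schwarz inequality gives
\[
\E\|x-x^\circ\|^2+\E\|\zeta-\zeta^\circ\|^2=o(n).
\]
Each of $x$ and $x^\circ$ is, on its own, independent of $\xi$. Hence
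\begin{align*}
\E\|(\Phi-\Theta)(x-x^\circ)\|^2&\le4\gamma\,\E\|\Phi-\Theta\|_F^2,\\
\E\|\Theta(x-x^\circ)\|^2&\le\big(\E\|x-x^\circ\|^2\big)^{1/2}\big(4\gamma\,\E\|\Theta^T\Theta\|_F^2\big)^{1/2}.
\end{align*}
Use \eqref{eq:trunc2}, and let $n\to\infty$ and then $\epsilon\to0$. It follows that $v^\circ=B_W(\Phi)x^\circ+\zeta^\circ$ satisfies $\E\|v-v^\circ\|^2=o(n)$.

Write $-\log p_{w,\Phi}=\frac N2\log2\pi+\frac12\chi^2$ with $\chi\ge0$. The gradient of $\chi^2/2$ at a point $v$ is the posterior mean of $v-B_wx$. Also, $\chi^2/2$ equals the posterior mean of $\|v-B_wx\|^2/2$ plus the relative entropy of the posterior from the prior. Thus $\|\nabla(\chi^2/2)\|\le\chi$, and $\chi$ is $1$-Lipschitz. Since $\E\chi(v^\circ)^2=N+2\E f_W(\Phi)=O(n)$, we get $\E\chi(v)^2=\E\chi(v^\circ)^2+o(n)$.

By data processing, the conditional law of $v$ has average relative entropy $o(n)$ from $p_{W,\Phi}$. Therefore
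\begin{equation}
h(v\mid\xi,W)=-\E\log p_{W,\Phi}(v)+o(n)=\frac N2\log(2\pi\mathrm e)+\E f_W(\Phi)+o(n). \label{eq:step1}
\end{equation}

\emph{Step 2: removing the dependence of the matrix on $W$.} Apply (T2) given $W$, with the columns as coordinates. We obtain a copy $\Phi^\circ$, independent of $W$, that differs from $\Phi$ on a set $\mathcal B$ of columns with $\E|\mathcal B|=o(n)$.

For fixed matrices and fixed $w$, the chain rule in the Gaussian channel gives
\[
f_w=I(x;\tilde y)+I(x_{\mathcal B};v\mid\tilde y)+I(x_{\mathcal B^c};v\mid\tilde y,x_{\mathcal B}).
\]
Only the middle term depends on the columns in $\mathcal B$. The entries of $x$ are independent given $\tilde y$, so revealing $x_{\mathcal B^c}$ can only increase this term. It thus lies between $0$ and $\frac12(1+\rho)\gamma\sum_{k\in\mathcal B}\|\phi_k\|^2$. By \eqref{eq:trunc},
\[
\E\sum_{k\in\mathcal B}\|\phi_k\|^2\le2\sqrt{C_\epsilon n\,\E|\mathcal B|}+2\epsilon Ln,
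\]
and the same holds for $\Phi^\circ$. Hence $\E f_W(\Phi)=\E f_W(\Phi^\circ)+o(n)$.

\emph{Step 3: conclusion.} Given $(\Y,W)$, the vector $v^*$ is a known shift of $-\sqrt\rho M^{1/2}u+z^*$. Since $x$ and $x'$ are independent given $\Y$,
\[
I(v^*;x'\mid\Y,W)\le I(x;x'\mid\Y,W)\le I(x;W\mid\Y,x')=o(n).
\]
The Gaussian entropy bound, this estimate, and Steps 1 and 2 give
\begin{align}
\frac\rho2\E[(u-\hat u)^TM(u-\hat u)]
&\ge h(v^*\mid\Y,x',W)-h(z^*)\nonumber\\
&\ge h(v\mid\xi,W)-h(\Sigma^{-1/2}y,\tilde y\mid\xi)-h(z^*)-o(n)\nonumber\\
&=\E f_W(\Phi^\circ)-I(x;\Y)-o(n). \label{eq:step3}
\end{align}
For fixed $w$, the last block raises the noise precision from $\Sigma^{-1}$ to
\[
\Sigma^{-1}+\rho\Sigma^{-1}M_w\Sigma^{-1}\preceq\Sigma^{-1}+\rho\Sigma^{-2}\preceq(\Sigma-\rho\Id)^{-1}.
\]
So (T1) yields
\begin{align*}
\E f_w(\Phi^\circ)-I(x;\Y)&\ge\frac\rho2\tr\big(\Sigma^{-1}M_w\Sigma^{-1}\,\Gamma(\tau,r,\Sigma-\rho\Id)\big)\\
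&\ge\frac\rho2\big[\tr\big(M_w(\Sigma^{-1}-J)\big)-n\Delta_\rho\big].
\end{align*}
Averaging over $w$ and inserting the result in \eqref{eq:step3} proves the lemma.
\end{IEEEproof}

\subsection{Factorization of the derivative}
\begin{lemma}\label{lem:factor}
For $\tau>0$, we have $\big|2\partial_\tau H-\sum_ks_kd_k\big|\le Cn\sqrt{\Delta_\rho}+o(n)$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: integration by parts.} Put $a_k=u^TS_ku'$, so that $\E a_k=s_k$. We first show that
\begin{equation}
2\partial_\tau H=\frac12\sum_k\E[a_k(x_k-x_k')^2]+o(n). \label{eq:ibp}
\end{equation}
Let $f$ be the mutual information as a function of a fixed value of the matrix $\sqrt\tau\Phi$. Up to a constant, it is minus the expected logarithm of the posterior normalizer. Let dots denote derivatives when column $k$ moves in the direction $c=c_{ik}$, with $x,z,\tilde z$ fixed.

The log-likelihood of $x'$ has derivative $\psi=(c^Tu')(x_k'-x_k)$, and $\dot\psi=-c^T\Sigma^{-1}c\,(x_k'-x_k)^2$. Using the exchange symmetry and the independence of $u$ and $x$, we find
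\begin{align*}
\dot f&=-\E\psi=\E[(c^Tu)x_k'],\\
\ddot f&=\E\big[(c^Tu)(x_k'-\E[x_k\mid\Y])\psi\big]=\tfrac12\E[(c^Tu)(c^Tu')(x_k-x_k')^2].
\end{align*}
The third derivative is the expectation of $c^Tu$ times the sum of two posterior cumulants, those of $(x_k',\psi,\psi)$ and of $(x_k',\dot\psi)$. For every fixed matrix, $c^Tu$ and $c^Tu'$ are centered Gaussian with variance at most $\|c\|^2$. H\"older's inequality thus gives $|\ddot f|\le C\|c\|^2$ and $|\dddot f|\le C\|c\|^3$.

Now $2\partial_\tau H=\tau^{-1/2}\sum_{i,k}\E[\xi_{ik}\dot f_{ik}]$. Expanding around $\xi_{ik}=0$, and using that $\xi_{ik}$ has mean $0$ and variance $1$, we get
\[
\big|\tau^{-1/2}\E[\xi_{ik}\dot f_{ik}]-\E\ddot f_{ik}\big|\le C\|c_{ik}\|^2\,\E\big[(1+\xi_{11}^2)\min\{1,\|c_{ik}\||\xi_{11}|\}\big].
\]
The last expectation is bounded and tends to $0$ with $\|c_{ik}\|$. Moreover, $\sum\|c_{ik}\|^2\le Ln$ and $\sum\|c_{ik}\|^4\le\sum\tr S_k^2=o(n)$. So the errors sum to $o(n)$, which proves \eqref{eq:ibp}. As $X$ is bounded, it remains to prove
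\begin{equation}
\sum_k\E|a_k-\E a_k|\le Cn\sqrt{\Delta_\rho}+o(n). \label{eq:conc}
\end{equation}

\emph{Step 2: all the $a_k$ can be learned from $o(n)$ nats.} Put $\tilde S_k=\Pi S_k\Pi$ and $\tilde a_k=u^T\tilde S_ku'$. By the Cauchy--Schwarz inequality and \eqref{eq:Pi},
\[
\sum_k\E|a_k-\tilde a_k|\le2\sqrt{\tr S\cdot\tr((\Id-\Pi)S)}=o(n).
\]
Choose $b=b_n\to\infty$ with $b^4\sum_k\tr S_k^2=o(n)$. With fresh standard Gaussian vectors $g,g'$, define
\[
\hat a_k=(u+bg)^T\tilde S_k(u'+bg'),\qquad W_k=1\{\hat a_k>\E\tilde a_k\},\qquad M=\frac1{2L}\sum_kW_k\tilde S_k .
\]
Then $0\preceq M\preceq\Id$. The vector $W=(W_k)$ is a function of $(u+bg,u'+bg')$, so $I(\Omega;W)\le m/b^2=o(n)$. On the other hand, $\E(\hat a_k-\tilde a_k)^2\le(2b^2+b^4)\tr S_k^2$, so $\sum_k\E|\hat a_k-\tilde a_k|=o(n)$.

We have $(\tilde a_k-\E\tilde a_k)_+\le W_k(\tilde a_k-\E\tilde a_k)+|\hat a_k-\tilde a_k|$. The absolute mean of a centered variable is twice the mean of its positive part. Hence
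\begin{equation}
\sum_k\E|a_k-\E a_k|\le4L\big(\E[u^TMu']-\E\tr(MJ)\big)+o(n). \label{eq:sign}
\end{equation}

\emph{Step 3: applying Lemma~\ref{lem:side}.} Let $\hat u=\E[u\mid\Y,x',W]$ and $\hat u'=\E[u'\mid\Y,x,W]$. Apply Lemma~\ref{lem:side} with the weight $\Id$. Since $\E\|u-\bar u\|^2=\tr(\Sigma^{-1}-J)$, orthogonality gives
\[
\E\|\hat u-\bar u\|^2\le n\Delta_\rho+o(n).
\]
The same bound holds for $\hat u'$ by the exchange symmetry. All these vectors have second moment at most $m$. So, with $\approx$ denoting an error of at most $Cn\sqrt{\Delta_\rho}+o(n)$,
\[
\E[u^TMu']=\E[\hat u^TMu']\approx\E[\bar u^TMu']=\E[\bar u^TM\hat u']\approx\E[\hat u^TM\hat u].
\]
Since $u$ is Gaussian, $u^T\tilde S_ku$ has variance at most $2\tr S_k^2$. Summing the absolute deviations gives $\E[u^TMu]=\E\tr(M\Sigma^{-1})+o(n)$. Lemma~\ref{lem:side} with the weight $M$ now yields
\[
\E[\hat u^TM\hat u]=\E[u^TMu]-\E[(u-\hat u)^TM(u-\hat u)]\le\E\tr(MJ)+n\Delta_\rho+o(n).
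\]
Together with \eqref{eq:sign} and $\Delta_\rho\le\gamma L$, this proves \eqref{eq:conc}.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:formula}}
Fix an integer $N\ge2$ and put $\rho=N^{-2}$. For each $\epsilon\in\{0,\rho,\dots,N\rho\}$ we define a path, indexed by $\theta\in[0,1]$, with
\[
\tau=1-\theta,\qquad r=r(\theta),\qquad\Sigma=(1+\epsilon)\Id+S(w(\theta)),\qquad r(0)=w(0)=0 .
\]
The speeds are constant on the intervals of a common grid. On each interval, $\dot r_k$ is the value of $s_k$ at the left endpoint. For $\dot w$ we use one of two rules:
\[
\text{(U)}\quad\dot w=e^\circ,\ \text{a minimizer of }F;\qquad\qquad\text{(L)}\quad\dot w_k=\mmse(\dot r_k).
\]
The pair $(r,w)$ stays in $[0,L]^n\times[0,\gamma]^n$. By uniform continuity, for each $n$ we can choose the grid so fine that $|\dot r_k-s_k|\le1/n$ along all the paths.

Under either rule, a smaller $\epsilon$ gives a coordinatewise larger or equal $r$ and a smaller or equal $w$. This follows by induction over the grid, because each $s_k$ increases with $r$ and decreases with $\Sigma$, while $\mmse$ is decreasing. In particular,
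\[
r^{\epsilon-\rho}(\theta)\ge r^\epsilon(\theta),\qquad\Sigma^{\epsilon-\rho}(\theta)\preceq\Sigma^\epsilon(\theta)-\rho\Id .
\]
On path $\epsilon$ we therefore have $n\Delta_\rho\le\tr\Gamma^\epsilon(\theta)-\tr\Gamma^{\epsilon-\rho}(\theta)$. These bounds telescope, and $0\le\tr\Gamma\le\gamma Ln$. So some $\epsilon\in\{\rho,\dots,N\rho\}$ has $\int_0^1\Delta_\rho\,d\theta\le\gamma L/N$. We use this path.

By \eqref{eq:der} and Lemma~\ref{lem:factor},
\[
2\frac{dH}{d\theta}=-2\partial_\tau H+\sum_k\dot r_kd_k+\sum_k\dot w_ks_k=\sum_k\dot r_k\dot w_k+O(n\sqrt{\Delta_\rho})+o(n).
\]
At $\theta=1$ we have $H=\sum_k\sI(r_k)+\frac12\log\det\Sigma$. Removing $\epsilon\Id$ from $\Sigma$ at either endpoint changes $H$ by at most $m/(2N)$, since $0\preceq J\preceq\Id$. Integration gives
\[
I(x;y\mid\Phi)=V+O(n/\sqrt N)+o(n)
\]
for the original channel \eqref{eq:model}, where
\[
V=\sum_k\sI(r_k(1))+\frac12\log\det\big(\Id+S(w(1))\big)-\frac12\int_0^1\sum_k\dot r_k\dot w_k\,d\theta .
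\]
Under rule (U), definition \eqref{eq:Psi} gives $V\le F(e^\circ)=\min F$. Under rule (L), we have $\sI(\dot r_k)-\dot r_k\dot w_k/2=\Psi(\dot w_k)$. The concavity of $\sI$ and of $\log\det$ then gives $V\ge\int_0^1F(\dot w)\,d\theta\ge\min F$. Let $n\to\infty$ and then $N\to\infty$. \hfill\IEEEQED

\subsection{Reduction to a scalar problem}
\begin{lemma}\label{lem:flat}
Suppose that $m=O(n)$, that $\tr S_k\to\delta$ uniformly in $k$, and that $\|S-\lambda P\|_1=o(n)$ for projections $P$ and some $\lambda>0$. Define $\varphi$ with $\beta=\delta/\lambda$. Then, uniformly on $[0,\gamma]^n$,
\[
F(e)\ge\sum_k\varphi(e_k)-o(n),
\]
with equality up to $o(n)$ for constant vectors $e$.
\end{lemma}
\begin{IEEEproof}
Let $(v_a)$ be an orthonormal eigenbasis of $S(e)$. Put $w_{ak}=v_a^TS_kv_a/\lambda$ and $w_a=\sum_kw_{ak}$. The eigenvalues of $S(e)$ are $\sum_kw_{ak}\lambda e_k$. By concavity,
\begin{align*}
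\log\Big(1+\sum_kw_{ak}\lambda e_k\Big)&\ge\sum_k\frac{w_{ak}}{\max\{1,w_a\}}\log(1+\lambda e_k)\\
&\ge\sum_kw_{ak}\log(1+\lambda e_k)-(w_a-1)_+\log(1+\lambda\gamma).
\end{align*}
Sum over $a$, using $\sum_aw_{ak}=\beta+o(1)$ and $\sum_a(w_a-1)_+\le\|S/\lambda-P\|_1=o(n)$. This proves the inequality.

For constant $e$, replacing $S$ by $\lambda P$ changes the log-determinant by at most $\gamma\|S-\lambda P\|_1$. Since $\tr P=\beta n+o(n)$, equality follows.
\end{IEEEproof}

\section{Completing Proof of Theorem~\ref{thm:info}}
\label{app:info}
\emph{The formula.} A general wiring need not be regular, so we remove a small subspace. By (M5), there is a sequence $\epsilon_n\to0$ such that only $o(n)$ pairs $(i,j)$ have $\nu_{ij}>\epsilon_nn$. Fix a large $L$. Let $Q$ be the projection onto the vectors orthogonal to the corresponding $A_{ij}$ and to all eigenvectors of $K$ with eigenvalue above $L$. Its kernel has dimension $b\le m/L+o(n)$.

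For fixed $j$, the vectors $A_{ij}$ have disjoint supports. Hence $\|QS_kQ\|\le\epsilon_n$ and $\sum_k\tr(QS_kQ)^2\le\epsilon_nm$. Also $QKQ\preceq L\Id$. Thus $Q\Phi$ is regular, and Lemma~\ref{lem:formula} applies to it.

The chain rule and the Gaussian entropy bound give
\[
0\le I(x;y\mid\Phi)-I(x;Qy\mid\Phi)\le\frac b2\log\Big(1+\frac{\gamma m}b\Big).
\]
The same argument applies with a Gaussian vector of covariance $S(e)$ in place of $\Phi x$. It shows that replacing each $S_k$ by $QS_kQ$ changes $F$ by at most the same amount, uniformly in $e$. Divide by $n$, and let $n\to\infty$ and then $L\to\infty$. This proves \eqref{eq:exact}.

\emph{The upper bound.} Put $N=\min\{m,q^2\}$ and $\lambda_n=m/N$, so that $N/n\to\beta$ and $\lambda_n\to\lambda$. Let $\mu_1,\dots,\mu_N$ be the largest eigenvalues of $K$. All the others vanish. The numbers
\[
t_a=\frac{e_+(\mu_a-\lambda_n)}{1+\lambda_ne_+}>-1,\qquad a\le N,
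\]
sum to zero, so their negative parts $(t_a)_-$ sum to $\frac12\sum|t_a|$. The inequality $\log(1+t)\le t-\frac12(t_-)^2$ and the Cauchy--Schwarz inequality give
\[
\log\det(\Id+e_+K)\le N\log(1+\lambda_ne_+)-\frac1{8N}\Big(\sum_a|t_a|\Big)^2 .
\]
Since $\sum_{a\le N}|\mu_a-\lambda_n|\ge n\eta_n-o(n)$, evaluating $F$ at $e_+\one$ proves \eqref{eq:opt}.

\emph{Equality.} As $e_+>0$, inequality \eqref{eq:opt} shows that $\cI_n\to\cC(\delta,\kappa)$ forces $\eta_n\to0$. Conversely, for flat wirings Lemma~\ref{lem:flat} gives $\min F=n\,\cC(\delta,\kappa)+o(n)$. \hfill\IEEEQED

\section{Completing Proof of Theorem~\ref{thm:dist}}
\label{app:dist}
Consider any regular sequence that satisfies the hypotheses of Lemma~\ref{lem:flat}. Assume first that $\varphi$ has a unique minimizer $e_*$. The quantities of Appendix~\ref{app:common} are now taken at $(\tau,r,\Sigma)=(1,0,\Id)$. There $J=\Id-\Gamma$, $0\preceq\Gamma\preceq\Id$ and $\sum_kd_k=n\cD_n$.

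\emph{Step 1: the error covariance of the samples.} Take any deterministic sequence $0\preceq M\preceq\Id$. For $|\rho|\le1/2$, let
\[
G(\rho)=I\big(x;(\Id+\rho M)^{1/2}\Phi x+z\mid\Phi\big).
\]
By (T1), $G$ is concave and $G'(0)=\frac12\tr(M\Gamma)$. The modified matrix is regular, because the ordered eigenvalues of $S$ and of each $S_k$ grow by a factor of at most $3/2$.

Put $T(e)=S(e)(\Id+S(e))^{-1}$ and $T_*=T(e_*\one)$. Lemma~\ref{lem:formula} gives $G(\rho)=\min F_\rho+o(n)$, where
\[
F_\rho(e)=F(e)+\tfrac12\log\det(\Id+\rho MT(e))=F(e)+\tfrac\rho2\tr(MT(e))+O(\rho^2n).
\]
The expansion is uniform, since the eigenvalues of $MT(e)$ lie in $[0,1]$.

By Lemma~\ref{lem:flat}, $F(e_*\one)=\min F+o(n)$, and any minimizer $e$ of $F_\rho$ satisfies
\[
\sum_k(\varphi(e_k)-\varphi(e_*))\le C|\rho|n+o(n).
\]
Outside any neighborhood of $e_*$, the function $\varphi-\varphi(e_*)$ is bounded away from zero. Hence $\sum_k|e_k-e_*|\le n\omega(\rho)+o(n)$, where $\omega(\rho)\to0$ as $\rho\to0$. The resolvent identity gives $\|T(e)-T_*\|_1\le L\sum_k|e_k-e_*|$. Evaluating $F_\rho$ at $e$ and at $e_*\one$, we obtain
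\begin{equation}
\limsup_{n\to\infty}\frac1n\Big|G(\rho)-G(0)-\frac\rho2\tr(MT_*)\Big|=o(|\rho|)\qquad(\rho\to0). \label{eq:G}
\end{equation}

By concavity, $G'(0)$ lies between the difference quotients at $\rho$ and $-\rho$. So \eqref{eq:G} gives $\tr(M(\Gamma-T_*))=o(n)$. Choosing for $M$ the positive and the negative spectral projections of $\Gamma-T_*$ shows that $\|\Gamma-T_*\|_1=o(n)$. The resolvent identity and the hypothesis on $S$ then give
\begin{equation}
\|\Gamma-\vartheta P\|_1=o(n),\qquad\vartheta=\frac{\lambda e_*}{1+\lambda e_*}. \label{eq:Gamma}
\end{equation}

\emph{Step 2: the error of the signal.} Take $M=\Id$ and $0<\rho\le1/4$. Then
\[
\frac n2\Delta_{\rho/(1+\rho)}=G'(0)-G'(\rho)\le G'(0)-\frac{G(2\rho)-G(\rho)}\rho .
\]
By \eqref{eq:G}, it follows that $\lim_{\rho\to0}\limsup_n\Delta_\rho=0$. Lemma~\ref{lem:factor} and \eqref{eq:der} now yield, with $d=(d_k)$,
\begin{equation}
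\tr\Gamma=\sum_ks_kd_k+o(n)=\tr\big(S(d)(\Id-\Gamma)\big)+o(n). \label{eq:sum}
\end{equation}
We have $0\preceq S(d)\preceq\gamma S$ and $\|\Gamma-\vartheta P\|\le1$. Therefore
\begin{align*}
|\tr(S(d)(\Gamma-\vartheta P))|&\le\gamma\lambda\|\Gamma-\vartheta P\|_1+\gamma\|S-\lambda P\|_1=o(n),\\
0\le\tr(S(d)(\Id-P))&\le\gamma\|S-\lambda P\|_1=o(n).
\end{align*}
Since $\tr S(d)=\delta n\cD_n+o(n)$, equations \eqref{eq:Gamma} and \eqref{eq:sum} reduce to
\[
\vartheta\beta=(1-\vartheta)\,\delta\,\cD_n+o(1).
\]
As $\delta=\beta\lambda$, this says that $\cD_n\to e_*$.

\emph{Step 3: several minimizers.} Multiply $\Phi$ by $\sqrt t$. This replaces $(\delta,\lambda)$ by $(t\delta,t\lambda)$ and leaves $\beta$ unchanged. The derivative of $\varphi$ is strictly increasing in $t$. As in Lemma~\ref{lem:scalar}, the minimizer is therefore unique for all but countably many $t$, and Steps 1 and 2 apply at those values.

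The MMSE is nonincreasing in $t$. Let $t\uparrow1$ and $t\downarrow1$ through such values. The limits of the corresponding minimizers lie in $[e_-,e_+]$, which proves \eqref{eq:mmse}. \hfill\IEEEQED

\end{document}
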